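\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\one}{\mathbf 1}
\newcommand{\M}{\mathcal M}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}

\title{THE EXACT INVERSE SCALE SPACE ESTIMATOR\\ OF A SPARSE PRECISION MATRIX IS EXP-COMPLETE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse scale space flow, stopped at the noise level, is an alternative to $l_1$ penalized estimation. For precision matrices it has been replaced by a greedy approximation for the sake of speed. We prove that some replacement is necessary. Deciding whether the stopped flow selects a given variable is complete for exponential time, even for covariance matrices within any fixed distance of the identity in spectral norm. Hence no deterministic polynomial time algorithm computes this estimator, and this conclusion uses no complexity assumption. Computing the dual variable to a prescribed number of bits is PSPACE-complete. For a general Gram matrix and an $s$-sparse solution we find the sharp threshold: below entrywise incoherence $1/(2s)$ the flow ends after at most $s$ jumps, and above it the flow is EXP-complete. The construction also gives Lasso paths of exponential length for nearly orthogonal designs.
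\end{abstract}

\noindent\textbf{Keywords:} Precision matrix estimation, inverse scale space method, greedy methods, regularization path, computational complexity.

\section{Introduction}

Estimating the inverse of a covariance matrix is a basic task in multivariate statistics. When the dimension $p$ is large, the cost of computing an estimator matters as much as its accuracy. Given a covariance matrix $\Sigma$, the CLIME estimator \cite{CLL} obtains the $i$th column of the precision matrix from a linear program: it minimizes $|\beta|_1$ subject to $|\Sigma\beta-e_i|_\infty\le\lambda$.

Another way to regularize is to follow a flow towards the solution of $\Sigma\beta=e_i$ and to stop as soon as this constraint holds. The natural choice is the inverse scale space (ISS) flow \cite{BGOX}, the continuous limit of Bregman iteration \cite{OBGXY}. Under suitable conditions it removes the bias of the Lasso \cite{ORXYY}. It also describes the training of diagonal linear networks with vanishing initialization \cite{PF}. The adaptive method aISS \cite{BMBO} computes the flow exactly in finitely many steps. The greedy method GISS and its accelerated form GISS$^\rho$ \cite{MZ} approximate it by dropping a sign constraint.

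Lv and Zhang \cite{LZ} combined GISS$^\rho$ with the CLIME stopping rule, and preferred it to aISS because it runs faster. This leaves open whether a substitute is needed at all. Possibly aISS is fast on well conditioned matrices. Even if it is not, another algorithm might jump directly to the stopping time, just as one can solve the Lasso at one penalty level without following its path.

Earlier work does not decide this. Under mutual incoherence, $l_1$ path following finds an $s$-sparse solution in $s$ steps \cite{DT}. For specially scaled designs the Lasso path has exponentially many segments \cite{MY}, although each of its points is computable in polynomial time. The result closest to ours is that steepest descent of a linear function over a general polyhedron can take exponentially many steps \cite{MPZ}. Predicting the simplex method \cite{FS} or online gradient descent \cite{CRW} is PSPACE-hard. Reflected motion in an orthant can simulate counter machines when general oblique reflections are allowed \cite{GK}. The ISS flow is much more rigid, since its dual is a convex gradient flow and so never expands distances.

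In this article we show that the stopped ISS flow is nevertheless EXP-complete, even when $\Sigma$ is close to the identity. By the time hierarchy theorem it is therefore intractable for every deterministic algorithm, whereas CLIME and GISS$^\rho$ run in polynomial time. We know of no earlier result of this kind for a convex gradient flow. We also determine the complexity of the flow at finite precision, and the incoherence level at which hardness begins.

The proof has two main parts. First, near a corner of the dual cube the flow evaluates running maxima. Two running maxima double the frequency of a sawtooth, so $O(n)$ variables form a clock with $2^n$ ticks. Second, this clock drives a ring of variables that stores the tape of a Turing machine. The symmetry of the matrix perturbs the clock, but we design the ring so that every tick acts \emph{exactly}, whatever its timing and strength. The stored vector shrinks at each tick, which is how a nonexpansive flow can hold exponentially many bits.

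Section \ref{sec:pre} fixes notation and recalls CLIME. Section \ref{sec:alg} defines the flow and the estimator. Section \ref{sec:theo} states the results and Section \ref{sec:dc} discusses them. All proofs are in the Appendix.

\section{Preliminary}\label{sec:pre}

\subsection{Notations and definitions}

We write $|x|_1$, $|x|_2$, $|x|_\infty$ for vector norms. For a matrix, $\|A\|_2$ is the spectral norm, $\|A\|_\infty$ is the largest absolute row sum, and $|A|_\infty$ is the largest absolute entry. The vector of ones is $\one$, and $x_+=\max(x,0)$. Positive parts and inequalities of vectors are taken entrywise.

Inputs are rational numbers in binary, and $N$ is the input length. The classes $\EXP$ and $\PSPACE$ consist of the languages decidable in time $2^{\mathrm{poly}(N)}$ and in space $\mathrm{poly}(N)$. Hardness refers to polynomial time reductions. By the time hierarchy theorem \cite{HS}, some language in $\EXP$ is not decidable in time $O(2^N)$.

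\subsection{CLIME estimator}

Let $\Sigma\succ0$ be a covariance matrix, for example a regularized sample covariance matrix. Columns are estimated separately, so we consider the first one. CLIME solves
\begin{equation}\label{clime}
\min|\beta|_1\quad\text{subject to}\quad|\Sigma\beta-e_1|_\infty\le\lambda .
\end{equation}
This linear program can be solved exactly in polynomial time.

\section{Sparse precision matrix estimation by ISS flows}\label{sec:alg}

\subsection{Inverse scale space based algorithms}

For $G\succ0$ and $b\in\mathbb R^p$, the \emph{flow of $(G,b)$} is
\begin{equation}\label{iss}
\dot q(t)=b-G\beta(t),\qquad q(t)\in\partial|\beta(t)|_1,\qquad q(0)=0 .
\end{equation}
The inclusion means that $|q|_\infty\le1$, and that $q_i=\operatorname{sign}\beta_i$ when $\beta_i\ne0$. A regression with design $X$ and response $Y$ corresponds to $G=X^TX$ and $b=X^TY$. For two solutions,
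\[
\frac{d}{dt}\,\frac12(q-q')^TG^{-1}(q-q')=-\langle q-q',\beta-\beta'\rangle\le0 .
\]
So the solution is unique, and we may identify it by checking \eqref{iss} almost everywhere (a.e.).

By \cite{BMBO}, $\beta$ can be taken right continuous and piecewise constant, it reaches $G^{-1}b$ after finitely many jumps, and
\begin{equation}\label{nnls}
\beta(t)=\arg\min\{\tfrac12\beta^TG\beta-\langle b,\beta\rangle:\ q(t)\in\partial|\beta|_1\}.
\end{equation}
In particular $\beta^TG\beta=\langle b,\beta\rangle$. One step of aISS solves \eqref{nnls} and moves $q$ linearly until a further coordinate reaches $\pm1$. The old value of $\beta$ is still feasible at a jump, so the minimum in \eqref{nnls} strictly decreases. There are $3^p$ possible feasible sets, and hence at most $3^p$ jumps.

GISS$^\rho$ uses ordinary least squares on $\{i:|q_i|=1\}$ in place of \eqref{nnls}. Its index set only grows, so it takes at most $p$ steps.

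\subsection{The stopped ISS estimator}

The \emph{flow of $\Sigma$} is the flow of $(\Sigma^2,\Sigma e_1)$. With the stopping rule of \cite{LZ}, the exact estimator is
\begin{equation}\label{est}
\hat\beta=\beta(t_\lambda),\qquad t_\lambda=\min\{t\ge0:\ |\Sigma\beta(t)-e_1|_\infty\le\lambda\}.
\end{equation}
It is the first point of the flow that is feasible for \eqref{clime}.

\section{Theoretical Analysis}\label{sec:theo}

\subsection{Complexity analysis}

Fix a rational number $0<\delta\le1/2$. Our main result is the following.

\begin{theorem}\label{th:exp}
The following problem is $\EXP$-complete: given a symmetric matrix $\Sigma$ with $\|\Sigma-I\|_2\le\delta$, a tolerance $\lambda>0$ and an index $j$, decide whether the estimator \eqref{est} has $\hat\beta_j\neq0$. It remains $\EXP$-hard when
\begin{itemize}
\item $\lambda\ge p^{-\delta}$ and every column of $\Sigma^{-1}$ has at most $p^\delta$ nonzero entries, and
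\item either $\hat\beta_j=0$ or $\hat\beta_j\ge\lambda/2$.
\end{itemize}
Consequently, for some $c>0$, no deterministic algorithm with running time $O(2^{N^c})$ approximates $\hat\beta$ within $\lambda/5$ in the $l_\infty$ norm on all these inputs.
\end{theorem}

The estimator depends on the exact order in which variables enter. The next theorem concerns the continuous variable $q$, for which exact ties do not matter.

\begin{theorem}\label{th:pspace}
Consider the task of computing $q(t)$ within Euclidean error $\varepsilon$ for the flow of $\Sigma$, where $\|\Sigma-I\|_2\le\delta$ and $\Sigma,t,\varepsilon$ form the input. It can be done in space polynomial in $N$ and in time polynomial in $N$ and $t/\varepsilon$. It is $\PSPACE$-hard.
\end{theorem}

Thus, over polynomial time horizons, the flow is easy at inverse polynomial accuracy, $\PSPACE$-complete at inverse exponential accuracy, and $\EXP$-complete when its support is required.

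\subsection{Sparsity recovery properties}

Let $\mathcal I(s,\mu)$ be the set of pairs $(G,b)$ such that
\[
G\succ0,\qquad|G-I|_\infty\le\mu,\qquad b=G\beta^*\ \text{ for some $\beta^*$ with at most $s$ nonzero entries}.
\]
The condition $\mu<1/(2s)$ is the entrywise form of the mutual incoherence condition $\mu<1/(2s-1)$ used in \cite{DT,LZ}. The constants differ because the diagonal of $G$ is allowed to vary here.

\begin{theorem}\label{th:threshold}
Fix an integer $s\ge1$ and a rational $\mu>0$.
\begin{itemize}
\item If $\mu<1/(2s)$, every flow in $\mathcal I(s,\mu)$ reaches $\beta^*$ after at most $s$ jumps.
\item If $\mu>1/(2s)$, deciding whether $\beta_j(t)\ne0$, given $(G,b)\in\mathcal I(s,\mu)$, $j$ and $t$, is $\EXP$-complete.
\end{itemize}
\end{theorem}

The first part is essentially known \cite{DT,BMBO,ORXYY}, and is included to show that the second is sharp. Our last theorem counts steps. By the Lasso path we mean the minimizer of $\frac12\beta^TG\beta-\langle b,\beta\rangle+\lambda|\beta|_1$ as a function of $\lambda$.

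\begin{theorem}\label{th:steps}
Let $r\ge1$ and $\mu>1/(2s)$. There are flows with at least $2^r$ jumps
\begin{itemize}
\item in dimension $O(r/\delta^2)$, with $\|G-I\|_2\le\delta$, and
\item in dimension $3s+2r$, with $(G,b)\in\mathcal I(s,\mu)$.
\end{itemize}
In both classes there are also Lasso paths with at least $2^r$ segments, and for these dimension $3s+r$ suffices in the second class.
\end{theorem}

The condition $\|G-I\|_2\le\delta$ is the restricted isometry property of every order. So no fixed restricted isometry constant excludes the phenomenon found in \cite{MY}.

\section{Discussion and Conclusion}\label{sec:dc}

Using the tolerance $\lambda$ as a stopping rule instead of a constraint turns a linear program into an $\EXP$-complete problem. Dropping the sign constraint in \eqref{nnls} makes the problem polynomial again. In particular, no polynomial time combination of Lasso or CLIME fits with least squares refitting can reproduce the stopped flow on all well conditioned inputs.

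The curve $G^{-1/2}q(t)$ is the Euclidean steepest ascent path of a linear function on a parallelotope. Our results therefore also apply to continuous steepest descent for linear programs whose feasible set is almost a cube.

These are worst case statements, and the instances are finely tuned. In Theorem \ref{th:exp} the answer depends on whether a doubly exponentially small quantity vanishes. We make no claim about typical data. The Lasso path has polynomial smoothed complexity \cite{LS}, and it would be interesting to know whether the ISS flow does too. We have not treated the boundary case $\mu=1/(2s)$.

\section*{Appendix}

The constructions use a scale $\eta>0$. We write $O(\eta)$ for a quantity bounded by $2^{\mathrm{poly}(N)}\eta$, where $N$ is the length of all data fixed before $\eta$. ``Small $\eta$'' means $\eta=2^{-P(N)}$ for a large enough polynomial $P$. All numbers then have polynomial length.

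\subsection*{A.1\quad Reflected motion and record circuits}

For $K\succ0$, $z^0\ge0$ and $g\in\mathbb R^d$, the \emph{orthant problem} $(K,z^0,g)$ asks for Lipschitz functions $z,u$ with
\begin{gather}
z(t)=z^0-tg+Ku(t),\label{orth}\\
z\ge0,\qquad u(0)=0,\qquad\dot u\ge0,\qquad z_i\dot u_i=0\ \text{ a.e.\ for all }i.\label{compl}
\end{gather}
Later $z$ will be $\one-q$ and $\dot u$ will be $\beta$. There is exactly one solution, because $z$ is the gradient flow of a linear function on the orthant for the inner product $x^TK^{-1}y$ \cite{Bre}. Since $\dot z_i=0$ a.e.\ on $\{z_i=0\}$, we have $\dot u^TK\dot u=\langle g,\dot u\rangle$, and so
\begin{equation}\label{speed}
|\dot u|_2\le\|K^{-1}\|_2\,|g|_2 .
\end{equation}

For $0<\zeta\le1/100$, call $(K,z^0,g)$ a \emph{$\zeta$-core} if $\|K-I\|_2\le\zeta$, $|z^0|_2\le1$, $|g|_2\le1$, and $z\le\one$ on $[0,1]$. Replacing $g$ by $Tg$ \emph{compresses} the time interval $[0,T]$ to $[0,1]$. If $\|K-I\|_2\le\zeta$ and $z^0,g=O(\eta)$, then \eqref{speed} gives $z=O(\eta)$ on this interval. The compressed problem is then a $\zeta$-core for small $\eta$.

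For continuous $f$ with $f(0)\le0$, put $\M f(t)=\max_{0\le\tau\le t}f(\tau)_+$. This map is $1$-Lipschitz in the supremum norm. We use Skorokhod's lemma \cite{Sko}: if $\ell$ is continuous and nondecreasing, $\ell(0)=0$, $\ell\ge f$, and $\ell$ increases only where $\ell=f$, then $\ell=\M f$.

A \emph{record circuit} on $[0,T]$ is a list of \emph{gates}
\[
\ell_j=\M f_j,\qquad f_j(t)=a_j+a_j't+\sum_{i<j}c_{ji}\ell_i(t),\qquad j=1,\dots,k,
\]
with rational coefficients and $a_j\le0$. The circuit \emph{provides} all rational linear combinations of $1,t,\ell_1,\dots,\ell_k$. We attach to it the data
\begin{equation}\label{circ}
K^c_{jj}=1,\qquad K^c_{ji}=K^c_{ij}=-\eta^{j-i}c_{ji}\ \ (i<j),\qquad z^{0,c}_j=-\eta^ja_j,\qquad g^c_j=\eta^ja_j' .
\end{equation}
Note that $K^c-I$, $z^{0,c}$ and $g^c$ are $O(\eta)$.

\begin{lemma}\label{lem:sim}
Let $\eta$ be small. Suppose that on $[0,T]$ the functions $z,u$ satisfy \eqref{compl} and $z=z^{0,c}-tg^c+K^cu+\psi$, where $\psi$ is continuous, $\psi(0)=0$ and $|\psi|_\infty\le\eta^{k+1}$. Then, uniformly on $[0,T]$,
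\[
\eta^{-j}u_j=\ell_j+O(\eta),\qquad\eta^{-j}z_j=\ell_j-f_j+O(\eta).
\]
\end{lemma}

\begin{proof}
Put $\tilde\ell_j=\eta^{-j}u_j$. Then $\eta^{-j}z_j=\tilde\ell_j-\tilde f_j$, where
\[
\tilde f_j=a_j+a_j't+\sum_{i<j}c_{ji}\tilde\ell_i+\sum_{i>j}\eta^{2(i-j)}c_{ij}\tilde\ell_i-\eta^{-j}\psi_j .
\]
By Skorokhod's lemma $\tilde\ell_j=\M\tilde f_j$. Let $\Delta_j=\sup|\tilde f_j-f_j|$, so that $\sup|\tilde\ell_j-\ell_j|\le\Delta_j$, and let $\Delta=\max_j\Delta_j$. Let $C\le2^{\mathrm{poly}(N)}$ bound all $|c_{ji}|$ and $\sup|\ell_j|$. Then
\[
\Delta_j\le C\sum_{i<j}\Delta_i+\eta^2kC(C+\Delta)+\eta .
\]
By induction on $j$, $\Delta\le(1+C)^k(\eta^2kC(C+\Delta)+\eta)$. For small $\eta$ this gives $\Delta=O(\eta)$.
\end{proof}

Let $D_h(t)=\operatorname{dist}(t,h\mathbb Z)$ be the sawtooth of period $h$. Repeated doubling of a sawtooth is familiar for ReLU networks \cite{Tel}. The next lemma achieves it with monotone gates.

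\begin{lemma}\label{lem:clock}
Let $U=\M(3D_{2h}+t-2h)$ and $V=\M(t-3D_{2h})$. Then
\[
D_h=t-\tfrac12(U+V),\qquad D_{2h}(t-h/2)=h/2-D_{2h}(t)+\tfrac12(U-V)(t).
\]
\end{lemma}

\begin{proof}
Both arguments of $\M$ increase by $2h$ over each period of length $2h$. At times $0,h,2h$ the first takes the values $-2h,2h,0$, and the second takes the values $0,-2h,2h$. Both are linear in between. So on the four quarters of every period, $U$ has slopes $0,4,0,0$ and $V$ has slopes $0,0,0,4$. Both identities follow by comparing slopes and values at $0$.
\end{proof}

Since $D_{2^{n+1}}=t$ on $[0,2^n]$, a circuit with $2n+2$ gates provides $D_{2^n},\dots,D_2,D_1$ on this interval. For $n\ge1$ it also provides $D_4(t-l)$ for every integer $l$, by the second identity and $D_4(t-2)=2-D_4(t)$.

\subsection*{A.2\quad Exact simulation of a Turing machine}

The first lemma is a homogeneous version of the simulations in \cite{KCG,SS}.

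\begin{lemma}\label{lem:net}
Let $\mathcal L\in\EXP$. There are integer matrices $W_1,\dots,W_4$, indexed modulo $4$, and a coordinate $o$, with the following properties. Every column of every $W_l$ is nonnegative or nonpositive. From a word one can compute in polynomial time an integer $n\ge2$, written in unary, and a rational vector $x^0\ge0$ with $x^0_o=0$, such that the iterates
\[
x^i=(W_ix^{i-1})_+
\]
satisfy $x^{2^n}_o=0$ if and only if the word is in $\mathcal L$.
\end{lemma}

\begin{proof}
Take a one-tape machine with symbols $0,1$ and blank $0$ that decides $\mathcal L$, on suitably coded input, within $2^{n-1}$ steps. Let halting configurations stay fixed, and let the initial state be nonhalting. Encode each half $a_1a_2\dots$ of the tape, read outwards from the head, by $\xi=\sum_i2a_i3^{-i}\in[0,1]$. Then $a_1=(3\xi-1)_+-(3\xi-2)_+$. Removing $a_1$ gives $3\xi-2a_1$, and prepending $a$ gives $(\xi+2a)/3$.

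Let $v$ consist of the indicator vector of the state and the two numbers $\xi$. Each case $\iota$, that is, each choice of a state and two leading bits, determines an affine map $A_\iota$ that performs one step. Let $m_\iota\in\{0,1,2,3\}$ count the items in which $\iota$ differs from the true case. Let $C$ bound the entries of all $A_\iota v$ for $0\le v\le\one$. The next configuration is
\[
v'=\sum_\iota(A_\iota v-Cm_\iota\one)_+ .
\]
Let even layers hold $1$, $v$ and the four numbers $(3\xi-1)_+$, $(3\xi-2)_+$. Let odd layers hold $1$ and the summands above. Each layer is the positive part of a linear function of the previous one, so two layers perform one step. Let $o$ be the coordinate of the rejecting state.

Finally, store every layer twice and replace each matrix $W$ by
\[
\begin{pmatrix}W_+&-(-W)_+\\W_+&-(-W)_+\end{pmatrix}.
\]
This gives the sign condition. Clearing denominators only multiplies the iterates by positive numbers.
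\end{proof}

Arrange four disjoint sets of coordinates $J_1,\dots,J_4$ in a ring, so that $W_l$ maps $J_{l-1}$ to $J_l$. Let $E$ be the symmetric matrix whose only nonzero blocks are $E_{J_lJ_{l-1}}=W_l$ and their transposes. Put
\[
w=\|E\|_\infty\ge1,\qquad0<\epsilon\le\frac1{8w^2},\qquad H=I+\epsilon E .
\]
Call $i\in J_{l-1}$ \emph{excitatory} if its column of $W_l$ is nonnegative. Let the vector $\pi^l$ be $0$ on $J_l$, $2w$ on the excitatory coordinates of $J_{l-1}$, and $1$ everywhere else.

The next lemma is the key step. Its conclusion does not depend on the driving function $\sigma$.

\begin{lemma}\label{lem:transfer}
Let $z\ge0$, $u$ and $\sigma$ be Lipschitz on $[t_0,t_1]$, and suppose that a.e.
\[
H\dot z=\dot u-\dot\sigma\,\pi^l,\qquad\dot u\ge0,\qquad\dot\sigma\ge0,\qquad z_i\dot u_i=0 .
\]
Then $|\dot z|_\infty\le4w\dot\sigma$. If $z(t_0)$ is supported on $J_{l-1}$ and $\sigma(t_1)-\sigma(t_0)\ge2|z(t_0)|_\infty$, then $z(t_1)$ is supported on $J_l$ and
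\[
z_{J_l}(t_1)=\epsilon\,\big(W_l\,z_{J_{l-1}}(t_0)\big)_+ .
\]
\end{lemma}

\begin{proof}
For a.e.\ $t$ and each $i$, either $z_i=0$ and $\dot z_i=0$, or $z_i>0$ and $\dot z_i=-\pi^l_i\dot\sigma-\epsilon(E\dot z)_i$. Hence $|\dot z|_\infty\le2w\dot\sigma+\epsilon w|\dot z|_\infty$. This gives $|\dot z|_\infty\le4w\dot\sigma$ and $\epsilon|E\dot z|_\infty\le\dot\sigma/2$. Therefore
\begin{equation}\label{drain}
|\dot z_i+\pi^l_i\dot\sigma|\le\dot\sigma/2\qquad\text{a.e.\ on }\{z_i>0\}.
\end{equation}
Outside $J_l$ we have $\pi^l_i\ge1$, so $z_i$ is nonincreasing and $z_i(t_1)=0$. In particular $z$ vanishes on $J_{l+1}$ throughout.

Let $j\in J_l$ and $\theta=\epsilon(W_lz_{J_{l-1}})_j$. Row $j$ of the equation integrates to
\[
z_j(t)=\big(u_j(t)-u_j(t_0)\big)-\big(\theta(t)-\theta(t_0)\big).
\]
By Skorokhod's lemma and $\theta(t_1)=0$, we get $z_j(t_1)=\max_{[t_0,t_1]}\theta$.

Where $\theta>0$, some excitatory coordinate with weight at least $1$ in row $j$ is positive. By \eqref{drain} it contributes at most $-\epsilon(2w-\frac12)\dot\sigma$ to $\dot\theta$. The other excitatory coordinates contribute at most $0$, and the remaining ones at most $\frac32\epsilon w\dot\sigma$ in total. Since $w\ge1$, we obtain $\dot\theta\le0$ a.e.\ on $\{\theta>0\}$. Thus $\theta_+$ is nonincreasing, and $\max\theta=\theta(t_0)_+$.
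\end{proof}

\begin{lemma}\label{lem:core}
Let $\mathcal L\in\EXP$ and $g^\circ=\frac12e_1+\frac14e_2$. From a word and a rational $0<\zeta\le1/100$ one can compute in polynomial time a $\zeta$-core with $|g-g^\circ|_2\le\zeta$, such that $z_1(t)=(1-t)/2$ on $[0,1]$, and $z_2(1)=0$ if and only if the word is in $\mathcal L$.
\end{lemma}

\begin{proof}
Take the network of Lemma \ref{lem:net}, put $T=2^n+\frac12$, and let $\epsilon=\zeta/(8w^2)$. Then $\|H^{-1}-I\|_2\le2\epsilon w\le\zeta/4$.

\emph{The clock.} Use Lemma \ref{lem:clock} on $[0,2^{n+1}]$, and append four \emph{switch} gates
\[
\M\phi_l,\qquad\phi_l(t)=t-\tfrac12-10D_4(t-l),\qquad l=1,\dots,4 .
\]
Let $k$ be the total number of gates. The \emph{windows} of switch $l$ are the intervals $(i-\frac12,i+\frac12)$ with $i\ge1$ and $i\equiv l\pmod4$. We claim that
\begin{equation}\label{window}
\M\phi_l-\phi_l\ge\tfrac12\ \text{ outside these windows},\qquad\M\phi_l\text{ grows by at least }\tfrac12\text{ in each of them}.
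\end{equation}
The peaks of $\phi_l$ are $\phi_l(i)=i-\frac12$ for $i\equiv l$, so $\M\phi_l(t)\ge(t-\frac92)_+$. Outside the windows, either $D_4(t-l)\ge\frac12$ and $\phi_l\le t-\frac{11}2$, or $l=4$, $t<\frac12$ and $\phi_l\le-\frac12$. In the window around $i$ the gate grows from $(i-\frac92)_+$ to $i-\frac12$. This proves \eqref{window}.

\emph{Coupling the clock to the ring.} Superscripts $c$ and $m$ denote the gate coordinates and the ring coordinates. Let $\Pi$ have one column for each gate, equal to $\eta\pi^l$ for switch $l$ and to $0$ for the other gates. With the data \eqref{circ}, and with $x^0$ placed on $J_0=J_4$, define
\[
K=\begin{pmatrix}K^c+\Pi^TH^{-1}\Pi&-\Pi^TH^{-1}\\-H^{-1}\Pi&H^{-1}\end{pmatrix},\qquad
z^0=\begin{pmatrix}z^{0,c}\\\eta^{k+2}x^0\end{pmatrix},\qquad
g=\begin{pmatrix}g^c\\0\end{pmatrix}.
\]
For small $\eta$ we have $\|K-I\|_2\le\zeta/2$. Equation \eqref{orth} becomes
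\begin{align}
H\big(z^m-z^m(0)\big)&=u^m-\Pi u^c,\label{ring}\\
z^c&=z^{0,c}-tg^c+K^cu^c-\Pi^T\big(z^m-z^m(0)\big).\label{back}
\end{align}
By \eqref{ring}, the derivative of $\frac12(z^m)^THz^m$ is $-\langle z^m,\Pi\dot u^c\rangle\le0$. So $|z^m|_2\le2\eta^{k+2}|x^0|_2$, and the last term of \eqref{back} has entries at most $\eta^{k+1}$ in absolute value for small $\eta$. Lemma \ref{lem:sim} therefore applies. By \eqref{window}, if gate $j$ is a switch, then $z^c_j>0$ outside its windows, so $u^c_j$ is \emph{exactly} constant there. In each of its windows, $\eta u^c_j$ grows by at least $\eta^{k+1}/4$.

On $[0,\frac12]$ no switch moves, so $z^m$ is constant by Lemma \ref{lem:transfer}. In the window around $i$ only switch $l\equiv i$ moves, and \eqref{ring} is the equation of Lemma \ref{lem:transfer} with $\sigma=\eta u^c_j$. Since $\epsilon w\le1$, we have $2\eta^{k+2}\epsilon^i|x^i|_\infty\le2\eta^{k+2}|x^0|_\infty\le\eta^{k+1}/4$ for all $i$. So that lemma gives, by induction,
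\[
z^m(i+\tfrac12)=\eta^{k+2}\epsilon^i\,x^i\quad\text{(placed on $J_i$)},\qquad0\le i\le2^n .
\]
Regard $o$ as a coordinate of $J_4$. Then $z_o(T)=0$ if and only if the word is in $\mathcal L$.

\emph{Two output coordinates.} Compress $[0,T]$ to $[0,1]$. Add two coordinates, numbered $1$ and $2$, with
\[
K_{11}=K_{22}=1,\qquad z^0_1=g_1=\tfrac12,\qquad z^0_2=g_2=\tfrac14 .
\]
Put $K_{2i}=K_{i2}=\eta K_{oi}$ for all old coordinates $i$, and let the other new entries be zero. Since $z^0_o=g_o=0$, we have $z_o=\sum_iK_{oi}u_i$. So the old solution, extended by $u_1=u_2=0$, solves the new problem on $[0,1]$, with
\[
z_1(t)=\tfrac12(1-t),\qquad z_2(t)=\tfrac14(1-t)+\eta z_o(t).
\]
The old coordinates of $z^0$, $g$ and $z$ are $O(\eta)$. For small $\eta$ we thus have a $\zeta$-core with the stated properties.
\end{proof}

\subsection*{A.3\quad From cores to ISS flows}

The flow starts at the center of the cube $[-1,1]^p$. The next lemma brings it to a prescribed point with a prescribed drift.

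\begin{lemma}\label{lem:launch}
Let $(K,z^0,g)$ satisfy $\|K-I\|_2\le\frac12$ and $z\le\one$ on $[0,T]$. Put $y=\one-z^0-g$, let $m\ge2|y|_2|g|_2$ be a positive integer, and define
\[
G=\begin{pmatrix}I_m&\one y^T/m\\y\one^T/m&K+yy^T/m\end{pmatrix},\qquad b=\begin{pmatrix}\one\\\one-z^0\end{pmatrix}.
\]
Then $G\succ0$, $|b|_\infty=1$ and $b^TG^{-1}b=m+g^TK^{-1}g$. The flow of $(G,b)$ has $\beta=0$ before time $1$. For some $T'>T$ and a.e.\ $\tau\in[0,T']$,
\[
q(1+\tau)=\begin{pmatrix}\one\\\one-z(\tau)\end{pmatrix},\qquad
\beta(1+\tau)=\begin{pmatrix}(1-\langle y,\dot u(\tau)\rangle/m)\one\\\dot u(\tau)\end{pmatrix}.
\]
For a $\zeta$-core of dimension $d$ and $2\zeta\le\kappa\le1$, the choice $m=\lceil144d/\kappa^2\rceil$ is allowed and gives $\|G-I\|_2\le\kappa$.
\end{lemma}

\begin{proof}
The Schur complement of $I_m$ in $G$ is $K$, which gives $G\succ0$ and the formula for $b^TG^{-1}b$. Up to time $1$ we have $q=tb$. For the displayed $\beta$, multiplication gives $b-G\beta=(0,g-K\dot u)=(0,-\dot z)$. By \eqref{speed}, $\langle y,\dot u\rangle\le m$, so $\beta\ge0$. By \eqref{compl}, $q\in\partial|\beta|_1$ as long as $z\le2\cdot\one$, and this holds slightly beyond $T$.

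For a core, $|y|_2\le3\sqrt d$. The last claim follows from $\|G-I\|_2\le\zeta+|y|_2/\sqrt m+|y|_2^2/m$.
\end{proof}

\begin{lemma}\label{lem:read}
For the core of Lemma \ref{lem:core}, $\dot u$ equals a constant vector $x$ just after time $1$, and $|g-Kx|_\infty\le0.29$. If the word is in $\mathcal L$, then $x_2\ge0.23$. Otherwise $x_2=0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:launch}, $\dot u$ is part of an ISS flow, so it is constant just after time $1$. By \eqref{speed}, $|x|_2\le1$. Let $P$ be the Euclidean projection onto the cone of nonnegative vectors supported on $\{i:z_i(1)=0\}$. By \eqref{compl}, $x$ lies in this cone, and $(Kx-g)_i\ge0$ and $x_i(Kx-g)_i=0$ whenever $z_i(1)=0$. That is, $x=P(x-Kx+g)$. Hence
\[
|x-Pg^\circ|_2\le|(I-K)x|_2+|g-g^\circ|_2\le2\zeta .
\]
If the word is in $\mathcal L$, then $Pg^\circ=g^\circ$, so $x_2\ge\frac14-2\zeta$. Otherwise $Pg^\circ=\frac12e_1$ and $x_2=0$. In both cases $|g-Kx|_\infty\le|g^\circ-Pg^\circ|_\infty+4\zeta\le0.29$.
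\end{proof}

Next we realize a general flow inside a precision matrix problem. Write $(q^G,\beta^G)$ for the flow of $(G,b)$, extended to $\tau<0$ by $q^G=\tau b$ and $\beta^G=0$.

\begin{lemma}\label{lem:cov}
Fix a rational $0<\kappa\le1/32$. Let $(G,b)$ have dimension $d$, with $\|G-I\|_2\le\kappa$ and $|b|_\infty=1$, and put $\nu=\kappa/(20d)$. One can compute in polynomial time a symmetric $\Sigma$ with $\|\Sigma-I\|_2\le3\sqrt\kappa$ whose flow has the following properties. Before time $1$, $\beta=0$. For $1\le t<2+3/\nu$ and $\tau=\nu(t-2)$, coordinates $2,\dots,d+1$ of $q(t)$ and $\beta(t)$ are $q^G(\tau)$ and $\nu\beta^G(\tau)/(1-2\kappa)$, and
\begin{equation}\label{resid}
\Big|\,|\Sigma\beta(t)-e_1|_\infty-\nu\,|b-G\beta^G(\tau)|_\infty\Big|\le\nu/50 .
\end{equation}
\end{lemma}

\begin{proof}
Put $A=(1-2\kappa)G$, $v=\nu b$ and $\gamma=1+2|v|_2^2$. The eigenvalues of $A$ lie in $[1-3\kappa,1-\kappa]$. Also $|v|_2\le\kappa$ and $|v|_2^2\le\nu/640$. Define
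\[
S=\begin{pmatrix}1&-v^T\\-v&A\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}\gamma&-2\gamma v^T\\-2\gamma v&A+4\gamma vv^T\end{pmatrix}.
\]
Then
\[
\Gamma-S^2=\begin{pmatrix}|v|_2^2&a^T\\a&A-A^2+(4\gamma-1)vv^T\end{pmatrix},\qquad a=(A-I)v-4|v|_2^2\,v .
\]
Here $|a|_2\le4\kappa|v|_2$ and $A-A^2\succ\frac\kappa2I\succeq16\kappa^2I$. So $\Gamma-S^2\succ0$, and $\|\Gamma-S^2\|_2\le3\kappa+8\kappa^2\le4\kappa$.

We can compute a rational $F_0$ with $F_0^TF_0=\Gamma-S^2$. Indeed, take an $LDL^T$ factorization. Write each pivot $i/j$ as $ij/j^2$, expand $ij$ in binary, and note that a power of $2$ is a square or a sum of two equal squares. This writes $\Gamma-S^2$ as a sum of polynomially many matrices $ff^T$ with $f$ rational. Let $R=\lceil100/\nu\rceil$, let $F$ be a stack of $R^2$ copies of $F_0/R$, and set
\[
\Sigma=\begin{pmatrix}S&F^T\\F&I\end{pmatrix}.
\]
Then $\|\Sigma-I\|_2\le4\kappa+2\sqrt\kappa\le3\sqrt\kappa$. The leading block of $\Sigma^2$ is $\Gamma$, and $|Fx|_\infty\le|x|_2/R$ for all $x$.

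Split vectors into the first coordinate, the next $d$ (one prime), and the rest (two primes). Take $\beta=0$ for $t<1$, and for $t\ge1$ take
\[
\beta'=\frac{\nu\beta^G(\tau)}{1-2\kappa},\qquad\beta_1=\frac1\gamma+2\langle v,\beta'\rangle,\qquad\beta''=0 .
\]
Then $q_1(1)=1$ and $q'(1)=-v$. For $t\ge1$, multiplication by $\Gamma$ gives $\dot q_1=0$ and $\dot q'=v-A\beta'=\nu(b-G\beta^G(\tau))$. So $q'=q^G(\tau)$. Since $\beta'^TA\beta'=\langle v,\beta'\rangle$, we have $|\beta'|_2\le2|v|_2$ and $|\beta_1-1|\le6|v|_2^2$. In particular $\beta_1>0$.

For $t\ge1$ the residual $r=e_1-\Sigma\beta$ satisfies
\[
|r_1|\le8|v|_2^2,\qquad r'=v-A\beta'+(\beta_1-1)v,\qquad|r''|_\infty\le2/R ,
\]
which gives \eqref{resid}. At all times $|(r_1,r')|_2\le4$, so the entries of $\dot q''=F(r_1,r')+r''$ are at most $6/R$ in absolute value. Thus $|q''|_\infty<1$ for $t\le2+3/\nu$. This verifies \eqref{iss}.
\end{proof}

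\begin{lemma}\label{lem:sparse}
Fix $s\ge1$, $\mu>1/(2s)$ and a sufficiently small $\zeta>0$. From a $\zeta$-core of dimension $d$ one can compute in polynomial time a number $\alpha>0$ and a pair in $\mathcal I(s,\mu)$ of dimension $3s+d$ with the following property. For some $T'>1$ and a.e.\ $\tau\in[0,T']$, the last $d$ coordinates of $\beta(1+\alpha\tau)$ are $\alpha\dot u(\tau)$.
\end{lemma}

\begin{proof}
After decreasing $\mu$, assume that $\mu<1/s$ is rational, and let $\zeta<\mu-1/(2s)$. Put $\chi=1-s\mu\in(0,\frac12)$ and fix a rational $c$ with $\sqrt{2/\chi}<c<1/\chi$. Note that $c>2$.

The orthant problem $(K,\alpha^2z^0,\alpha g)$ has the solution $\alpha^2z(t/\alpha)$, $\alpha^2u(t/\alpha)$. Let $\alpha$ be a small constant multiple of $1/d$. Then Lemma \ref{lem:launch} applies to this problem with $m=2s$, and $|y|_\infty\le1+2\alpha$. If the constant is small enough, the resulting pair satisfies
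\[
|G-I|_\infty\le\zeta+\frac{(1+2\alpha)^2}{2s}\le\mu,\qquad b^TG^{-1}b\le2s+2\alpha^2<c^2s\chi,\qquad c\chi(1+2\alpha)<1 .
\]
Define
\[
\hat G=\begin{pmatrix}I_s-\mu\one\one^T&\one b^T/(cs)\\b\one^T/(cs)&G\end{pmatrix},\qquad
\hat b=\hat G\begin{pmatrix}c\one\\0\end{pmatrix}=\begin{pmatrix}c\chi\one\\b\end{pmatrix}.
\]
The Schur complement of $G$ has smallest eigenvalue $\chi-b^TG^{-1}b/(c^2s)>0$. So $(\hat G,\hat b)\in\mathcal I(s,\mu)$.

Try the solution $(0,\beta^G)$. The identity $\beta^TG\beta=\langle b,\beta\rangle$ gives $0\le\langle b,\beta^G\rangle\le b^TG^{-1}b$. So the first $s$ dual coordinates have derivative $c\chi-\langle b,\beta^G\rangle/(cs)\in[0,c\chi]$. They stay in $[0,1)$ up to time $1+2\alpha$, and hence $(0,\beta^G)$ is the flow until then.
\end{proof}

\subsection*{A.4\quad Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{th:exp}]
\emph{Membership.} Run aISS in exact arithmetic, solving \eqref{nnls} by trying all supports. There are at most $3^p$ steps. Every value of $\beta$ is a least squares solution on its support, so $\beta$ and $\dot q$ have polynomial length. A step has duration $(\pm1-q_i)/\dot q_i$ for some $i$. It therefore multiplies a common denominator of $t$ and $q$ by an integer of polynomial length. The total time is $2^{\mathrm{poly}(N)}$.

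\emph{Hardness.} Let $\mathcal L\in\EXP$, $\kappa=\delta^2/9$ and $\zeta=\kappa/4$. Given a word, apply Lemmas \ref{lem:core}, \ref{lem:launch} and \ref{lem:cov} in turn. We get $\|\Sigma-I\|_2\le\delta$. For the intermediate flow, $|b-G\beta^G(\tau)|_\infty$ equals $1$ for $\tau<1$. It is at least $\frac12$ for $1\le\tau<2$, because $\dot z_1=-\frac12$. It is at most $0.29$ at $\tau=2$, by Lemma \ref{lem:read}.

Take $\lambda=3\nu/8$. The residual is $1$ before time $1$, so \eqref{resid} gives $t_\lambda=2+2/\nu$. Let $j$ be the index that corresponds to coordinate $2$ of the core. By Lemma \ref{lem:read}, $\hat\beta_j\ge0.23\nu\ge\lambda/2$ if the word is in $\mathcal L$, and $\hat\beta_j=0$ otherwise.

Appending an identity block to $\Sigma$ only appends zeros to the flow and to the residual. Both $1/\lambda$ and the present dimension are polynomial in the length of the word. So a block of polynomial size gives the conditions involving $p^\delta$.

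Finally, choose $\mathcal L$ so that words of length $n$ cannot be decided in time $O(2^n)$. The reduction has output length at most $n^a$ for some $a$ and all large $n$. An approximation of $\hat\beta$ within $\lambda/5$ decides $\mathcal L$. The last claim follows with $c=1/(2a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pspace}]
\emph{Upper bound.} Use the norm $\|x\|=|\Sigma^{-1}x|_2$, in which $b=\Sigma e_1$ has norm $1$. Let $P$ be the projection onto $[-1,1]^p$ in this norm. The implicit Euler scheme for \eqref{iss} is the Bregman iteration $q^0=0$, $q^{i+1}=P(q^i+tb/n)$. The Crandall--Liggett estimate \cite{CL} gives $\|q^n-q(t)\|\le2t\|b\|/\sqrt n$. Take $n\ge(6t/\varepsilon)^2$, and round each iterate with error at most $\varepsilon/(3n)$. Since $P$ is nonexpansive, the total error is at most $2\varepsilon/3$ in this norm, and at most $\varepsilon$ in the Euclidean norm. Each step is a convex quadratic program of polynomial size, solvable in polynomial time \cite{KTK}. Only one iterate and a counter are stored.

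\emph{Hardness.} It is $\PSPACE$-hard to evaluate $Q_nx_n\cdots Q_1x_1\,\varphi$, where the $Q_l$ are quantifiers and $\varphi$ is in conjunctive normal form. We build a record circuit on $[0,2^n]$ that provides a function $F_n$ whose value at $2^n$ is the truth value. Start with the sawtooth functions of Lemma \ref{lem:clock}. One gate provides the running maximum $\overline\M f=f(0)+\M(f-f(0))$ of any function $f$ already provided. Below, $\Lambda$ is a Lipschitz bound for the function $f$ being processed.

Let $x_l(i)$ be the $l$th least significant bit of $i$. On $[i,i+1]$ the functions $(t-D_{2^l})/2$ and $(t+D_{2^l})/2$ have slopes $x_l(i)$ and $1-x_l(i)$. So each literal $\omega$ has a function $f_\omega$ whose slope there is its truth value. The function $\sigma=t+D_1$ is constant on $[i+\frac12,i+1]$, and $\sigma(i+\frac12)-\sigma(\tau)\ge i+\frac12-\tau$. Hence $\Lambda\sigma-f$ equals its running maximum at $i+\frac12$. If $f$ has constant slope $a$ on $[i+\frac12,i+1]$, it follows that
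\[
\mathcal Rf:=\overline\M(\Lambda\sigma-f)-(\Lambda\sigma-f)
\]
equals $a_+\cdot(t-i-\frac12)$ on that interval. Summing over the clauses $C$ of $\varphi$, we see that
\[
F_0=2\mathcal R\Big(t-\sum_C\mathcal R\Big(t-\sum_{\omega\in C}f_\omega\Big)\Big)\qquad\text{satisfies}\qquad F_0(i+1)=\varphi(x(i)).
\]

For the $l$th quantifier let $h=2^{l-1}$ and $\sigma_l=t+D_{2h}-D_h$. For $i\ge1$ and $\tau\le2ih$,
\[
\sigma_l(\tau)\le2ih-\operatorname{dist}\big(\tau,\{(2i-1)h,2ih\}\big),
\]
with equality at the two listed points. So $\mathcal Ef:=\overline\M(f+\Lambda\sigma_l)-\Lambda\sigma_l$ satisfies
\[
\mathcal Ef(2ih)=\max\{f((2i-1)h),f(2ih)\}.
\]
Put $F_l=\mathcal EF_{l-1}$ if $Q_l=\exists$, and $F_l=-\mathcal E(-F_{l-1})$ if $Q_l=\forall$. By induction, $F_l((i+1)2^l)$ is the value of $Q_lx_l\cdots Q_1x_1\varphi$ when $x_{l+1},\dots,x_n$ are the bits of $i$. Each use of $\mathcal R$ or $\mathcal E$ multiplies the Lipschitz bound by at most $7$, so the circuit has polynomial length.

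Compress the problem \eqref{circ} to a core, and apply Lemmas \ref{lem:launch} and \ref{lem:cov} with $\kappa=\delta^2/9$. The vector $q(2+2/\nu)$ contains $\one-z(1)$, and $u(1)=K^{-1}(z(1)-z^0+g)$. By Lemma \ref{lem:sim}, knowing $q(2+2/\nu)$ within $\varepsilon=\eta^{k+1}$ determines every $\ell_j(2^n)$, and hence $F_n(2^n)\in\{0,1\}$, within $O(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:threshold}]
Let $\mu<1/(2s)$, $S=\operatorname{supp}\beta^*$ and $u(t)=\int_0^t\beta$. While $u$ is supported on $S$, the identity $q=G(t\beta^*-u)$ gives
\[
|q_j|=|G_{jS}G_{SS}^{-1}q_S|\le\frac{s\mu}{1-s\mu}<1,\qquad j\notin S .
\]
Suppose that at a jump time $t$ the set $J=\{i:|q_i|=1\}$ lies in $S$, that $u$ is supported on $J$, and that $q_iu_i\ge0$ for all $i$. This is true at the first jump. The least squares solution on $J$ is $G_{JJ}^{-1}b_J=(u_J+G_{JJ}^{-1}q_J)/t$. Since $\|G_{JJ}^{-1}-I\|_\infty\le s\mu/(1-s\mu)<1$, it has the signs of $q_J$. So it solves \eqref{nnls}, and $q_J$ does not move. The same properties then hold at the next jump, with a strictly larger set $J$. Hence there are at most $s$ jumps.

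Let $\mu>1/(2s)$. Membership in $\EXP$ is shown as in Theorem \ref{th:exp}. For hardness, apply Lemma \ref{lem:sparse} to the core of Lemma \ref{lem:core}, and let $j$ correspond to coordinate $2$ of the core. By Lemma \ref{lem:read} and right continuity, $\beta_j(1+\alpha)\ne0$ if and only if the word is in $\mathcal L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:steps}]
By Lemma \ref{lem:clock}, $2r$ gates provide $D_2$ on $[0,2^r]$. By Lemma \ref{lem:sim}, for small $\eta$ some linear combination of $1,t,u_1,\dots,u_{2r}$ is within $\frac14$ of $D_2$. Its increments over the $2^r$ unit intervals alternate in sign, so $u$ has at least $2^r$ linear pieces. Compress to a core, and apply Lemma \ref{lem:launch} with $\kappa=\delta$, or Lemma \ref{lem:sparse}. Together with the jump at time $1$, this gives at least $2^r$ jumps.

Now let $u(t)$ be $t$ times the Lasso solution at $\lambda=1/t$. It has as many linear pieces as the path, and it is characterized by $q=tb-Gu\in\partial|u|_1$. Accordingly, replace \eqref{compl} by $z\ge0$, $u\ge0$, $z_iu_i=0$. These are the optimality conditions of a strictly convex quadratic program, so there is a unique solution, and it is continuous in $t$. Lemma \ref{lem:sim} holds with $f_+$ in place of $\M f$, by the same proof. Since
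\[
D_h=D_{2h}-2(D_{2h}-h/2)_+ ,
\]
$r$ gates now suffice. The proofs of Lemmas \ref{lem:launch} and \ref{lem:sparse} apply with the formulas for $\beta$ integrated in time. They need two estimates. The bound $|u(t)|_2\le2t|g|_2$ replaces \eqref{speed}, and follows from $u^TKu=\langle tg-z^0,u\rangle\le t\langle g,u\rangle$. The bound $0\le\langle b,u\rangle\le t\,b^TG^{-1}b$ for the Lasso path of $(G,b)$ follows from $u^TGu=t\langle b,u\rangle-|u|_1$.
\end{proof}

\end{document}
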